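# How Small Can the Search Space Be for Causal Structure Learning with Unobserved Variables?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far ordering-based causal discovery can be extended to maximal ancestral graphs (MAGs). An ordering-based method searches a space of candidates and converts each one into a graph using conditional independence (CI) tests. For DAGs on $n$ variables, $n!$ candidates and $\binom n2$ tests per candidate suffice. The removable orders of Mokhtarian et al. (2023) retain the $n!$ candidates for MAGs. We show that no notion of order can also retain the small number of tests. If $S$ is the least number of candidates that suffices with $q$ tests each, then
$$\log_2 q+2\sqrt{\log_2 S}=n+O(\log n)\qquad\text{for }\tbinom n2\le q\le 2^n .$$
Hence the best possible ordering-based method uses $2^{n-(2+o(1))\sqrt{n\log_2 n}}$ tests per order. With polynomially many tests, the space of all posets is optimal, including the leading constant in the exponent. For systems with $\ell$ unobserved variables, we construct a search space of size $n!\,2^{n\ell}$ that uses $\binom n2$ tests per candidate, and we prove a matching lower bound. Finally, we show that the obstruction persists for MAGs of bounded degree.

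## 1 Introduction

The conditional independencies among the observed variables of a causal system are described by a directed acyclic graph (DAG) when nothing is hidden, and by a MAG in general. Structure learning asks for the Markov equivalence class (MEC) of this graph.

Ordering-based methods for DAGs rest on two facts. First, there are only $2^{O(n\log n)}$ orders, against $2^{\Theta(n^2)}$ graphs. Second, an order is cheap to evaluate, since one CI test per pair of variables turns a causal order into the true DAG.

Each of the two existing extensions to MAGs keeps one of these facts. Bernstein et al. (2020) evaluate a candidate with $O(n^2)$ tests, but their candidates are the $2^{(1/4+o(1))n^2}$ partial orders (posets). Mokhtarian et al. (2023) return to total orders by introducing removable orders (r-orders). They prove that r-orders are the minimizers of a natural cost, but computing that cost involves a search for separating sets. One may hope that a better search, a better cost, or a better notion of order would restore both facts. We prove that this is impossible and determine what can be achieved instead.

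| Class of graphs | $\log_2$ of the least number of candidates |
|---|---|
| DAGs | $n\log n-n\log\log n+O(n)$ |
| $\ell\le n$ unobserved variables | $\Theta(n\log n+n\ell)$ |
| MAGs of degree $\Delta$ | $\Theta(\Delta\, n\log n)$ |
| All MAGs | $(1/4+o(1))\,n^2$ |

*Table 1: Optimal search spaces with $n^c$ tests per candidate, for fixed $c\ge3$. In the third row, $\Delta$ lies between a constant depending on $c$ and $n^{1/5}$.*

We make the following contributions.

1. We find the trade-off between the number of candidates and the number of tests per candidate for MAGs (Theorem 1) and for DAGs (Theorem 2). The lower bounds allow arbitrary candidates and unlimited computation.
2. We introduce *labeled orders*, which form an optimal search space when the number of unobserved variables is limited (Theorem 3). A space of size $2^{O(n\log n)}$ with polynomially many tests per candidate exists if and only if $\ell=O(\log n)$.
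3. We construct MAGs of degree $\Delta$ that require either $n^{\Omega(\Delta n)}$ candidates or $n^{\Omega(\Delta)}$ tests per candidate (Theorem 4). Up to constants in the exponents, these are the costs of listing all graphs and of learning with no search at all.

### Related Work

Ordering-based search for DAGs was developed by Teyssier and Koller (2005), and its CI-based form by Raskutti and Uhler (2018). The poset formulation of Bernstein et al. (2020) gives the best earlier upper bound for MAGs with polynomially many tests per candidate. Our upper bound in Theorem 1 interpolates between their construction and exhaustive testing. The r-order approach is developed further by Mokhtarian et al. (2025).

Lower bounds on the total number of CI tests appear in Mokhtarian et al. (2021), Akbari et al. (2021), Zhang, Shiragur, and Uhler (2024), and Franquesa Monés, Zhang, and Uhler (2026). The standard hard instance in this line of work is a clique with one missing edge, which we borrow in Proposition 1 and extend in Theorem 2. Such an instance can be named with $O(n)$ bits, so it does not exclude even a search space of size $2^{O(n)}$. We know of no earlier lower bound that separates orders from posets.

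A candidate can be viewed as advice to a query algorithm. Our counting follows the encoding arguments used for oracle problems with advice (Gennaro and Trevisan 2000). Choo, Gouleakis, and Bhattacharyya (2023) study advice in causal discovery for a different purpose, namely saving interventions.

## 2 Preliminary and Problem Description

Let $\mathbf V$ be a set of $n\ge3$ observed variables. Logarithms are in base 2. We write $\mathit{Pa}$ and $\mathit{Anc}$ for parents and ancestors, and every vertex is its own ancestor. A *topological order* lists parents before children.

A graph with directed and bidirected edges is *ancestral* if it has no directed cycle and no bidirected edge joins a vertex to one of its ancestors. A set $\mathbf Z\subseteq \mathbf V\setminus\{X,Y\}$ *separates* $X$ and $Y$, written $X\perp Y\mid\mathbf Z$, if every path between them contains a non-collider in $\mathbf Z$ or a collider outside $\mathit{Anc}(\mathbf Z\cup\{X,Y\})$. We call a true statement of this form a *separation*, with the pair $\{X,Y\}$ unordered. A MAG is an ancestral graph in which every non-adjacent pair can be separated. The MEC $[\mathcal G]$ consists of the MAGs with the same separations as $\mathcal G$.

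A *causal DAG* is a DAG over $\mathbf V$ and some unobserved variables. Its separations among $\mathbf V$ are those of a MAG over $\mathbf V$. Conversely, replacing each bidirected edge of a MAG by an unobserved common parent gives a causal DAG with the same separations among $\mathbf V$ (Richardson and Spirtes 2002).

We use five published facts.

- **Fact 1** (Lauritzen et al. 1990). In a DAG, let $\mathbf A=\mathit{Anc}(\mathbf Z\cup\{X,Y\})$. Let $\mathcal H$ be the undirected graph on $\mathbf A\setminus\mathbf Z$ formed by the cliques
$$F(W)=(\{W\}\cup \mathit{Pa}(W))\setminus\mathbf Z,\qquad W\in\mathbf A .$$
Then $X\perp Y\mid \mathbf Z$ if and only if $X$ and $Y$ lie in different components of $\mathcal H$.
- **Fact 2** (Richardson and Spirtes 2002, Theorem 4.2). For non-adjacent $X,Y$ in an ancestral graph, the following are equivalent: some set separates them; $\mathit{Anc}(\{X,Y\})\setminus\{X,Y\}$ separates them; there is no *inducing path* between them. A path is inducing if every inner vertex is a collider and an ancestor of $X$ or $Y$.
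- **Fact 3** (Zhang 2008). The skeleton of a MAG, together with one separating set for each non-adjacent pair, determines its MEC.
- **Fact 4** (Verma and Pearl 1990; see also Evans 2016). In a causal DAG, consider the directed paths whose inner vertices are unobserved. The separations among $\mathbf V$ depend only on which ordered observed pairs are joined by such a path, and on which observed pairs are reached by such paths from a common unobserved variable.
- **Fact 5** (Kleitman and Rothschild 1975). There are $2^{k^2/4+O(k)}$ posets on $k$ labeled elements.

### Problem Description

We assume faithfulness and error-free tests. Thus a CI test reveals whether $X\perp Y\mid \mathbf Z$ holds in the unknown MAG $\mathcal G$.

**Definition 1 (search scheme).** A *$q$-scheme* for a class $\mathfrak C$ of MAGs consists of a set of *candidates*, called the *search space*, and one deterministic procedure for each candidate. Each procedure performs at most $q$ adaptively chosen CI tests and outputs a MEC. The *target space* of $\mathcal G$ is the set of candidates whose output is $[\mathcal G]$. It must be nonempty for every $\mathcal G\in\mathfrak C$. We denote by $S(\mathfrak C,q)$ the least number of candidates in a $q$-scheme.

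An ordering-based method is a scheme whose candidates are the $n!$ orders. The definition does not restrict what an order means or how a good one is found. Section 6 shows that every scheme can be given a consistent cost function.

We study three classes over $\mathbf V$: all MAGs, denoted $\mathfrak M$; the MAGs of causal DAGs with at most $\ell$ unobserved variables, denoted $\mathfrak U_\ell$; and the MAGs of maximum degree at most $\Delta$, denoted $\mathfrak B_\Delta$. In particular, $\mathfrak U_0$ is the class of DAGs.

## 3 Ordering-based Methods: Orders vs Posets

### Removable Orders

An order $(X_1,\dots,X_n)$ is an *r-order* of $\mathcal G$ if, for every $i$, deleting $X_i$ from the subgraph induced by $\{X_i,\dots,X_n\}$ preserves the separations among the remaining variables. Mokhtarian et al. (2023) evaluate an order by deciding, for each $i<j$, whether a subset of $\{X_{i+1},\dots,X_n\}\setminus\{X_j\}$ separates $X_i$ from $X_j$. Done exhaustively, this takes $\sum_{d=1}^{n-1}d\,2^{d-1}=(n-2)2^{n-1}+1$ tests. In the worst case, none of them can be saved.

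**Proposition 1.** *Fix an order $\pi$. A procedure that recovers the skeleton of every DAG having $\pi$ as an r-order performs at least $(n-2)2^{n-1}+1$ tests in the worst case.*

For DAGs, this cost disappears when the target space is reduced from r-orders to causal orders. We next ask whether any such change helps for MAGs.

### Arbitrary Search Spaces

A procedure learns little from graphs that have few separations.

**Lemma 1.** *Consider a family of pairwise non-equivalent MAGs, each with at most $t$ separations. A procedure with at most $q$ tests outputs the correct MEC for at most $(q+1)^t$ of them.*

Unobserved variables allow those few separations to be chosen independently of one another.

**Lemma 2.** *Partition $\mathbf V$ into $\{R\}$, $\mathbf M$, and $\{Y_1,\dots,Y_t\}$. For any distinct sets $\mathbf P_1,\dots,\mathbf P_t\subseteq\mathbf M$, there is a causal DAG with $|\mathbf M|+2$ unobserved variables whose separations among $\mathbf V$ are exactly $R\perp Y_j\mid\mathbf P_j$ for $1\le j\le t$.*

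The resulting lower bound is tight over the whole range of $q$.

**Theorem 1 (Trade-off for MAGs).** *For $\binom n2\le q\le 2^n$,*
$$n-4\;\le\;\log q+2\sqrt{\log S(\mathfrak M,q)}\;\le\; n+O(\log n).$$

Solving for $S$ and for $q$ gives the following.

**Corollary 1.**

1. *If $\binom n2\le q\le2^{o(n)}$, then $S(\mathfrak M,q)=2^{(1/4+o(1))n^2}$.*
2. *The least $q$ for which an ordering-based $q$-scheme for $\mathfrak M$ exists is $2^{\,n-2\sqrt{\log n!}+O(\log n)}$.*

**Remark 1.** The lower bound of Theorem 1 also holds if each candidate only returns a supergraph of the skeleton, with equality for at least one candidate. This is weaker than the guarantee in Theorem 1 of Mokhtarian et al. (2023). Hence no neighbor-finding routine with polynomially many tests, including the one analyzed in their Appendix C.4, provides that guarantee on all MAGs.

**Remark 2.** Enlarging the target space does not avoid our bounds. We prove each bound $S\ge S_0$ by exhibiting a family on which any one procedure is correct for at most a $1/S_0$ fraction of the graphs. By averaging, under any probability distribution on any search space, some graph has a target space of probability at most $1/S_0$.

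For DAGs the trade-off is different, and causal orders are close to optimal.

**Theorem 2 (Trade-off for DAGs).** *For $n^3\le q\le2^n$,*
$$\log S(\mathfrak U_0,q)=n\log\frac{n}{\log q}+O(n).$$
*The lower bound holds for all $2\le q\le 2^n$.*

## 4 Learning from a Labeled Order

We now describe the transition between Theorems 2 and 1 as the number of unobserved variables grows.

**Definition 2 (labeled order).** An *$\ell$-labeled order* is an order over $\mathbf V$ together with a label $\Lambda(X)\subseteq\{U_1,\dots,U_\ell\}$ for each $X\in\mathbf V$.

We read the order as topological and the labels as sets of unobserved parents. Algorithm 1 fills in the observed parents with at most one test per pair.

> **Algorithm 1: Learning a MEC from a labeled order**
>
> For each $Y\in\mathbf V$, in the given order, set $\mathbf P(Y)\leftarrow\varnothing$. Then, for each $X$ before $Y$ with $\Lambda(X)\cap\Lambda(Y)=\varnothing$:
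>
> 1. Call a variable $W$ before $Y$ *bad* if $\Lambda(W)\cap\Lambda(Y)\ne\varnothing$ and, in addition, $\Lambda(W)\not\subseteq\Lambda(Y)$ or $X\in\mathbf P(W)$.
> 2. Let $\mathbf Q$ be the set of variables before $Y$ that have no bad ancestor under the parent sets $\mathbf P(\cdot)$.
> 3. If $X\in\mathbf Q$ and $X\not\perp Y\mid\mathbf Q\setminus\{X\}$, add $X$ to $\mathbf P(Y)$.
>
> Return the MEC of the causal DAG in which each $Y\in\mathbf V$ has parents $\mathbf P(Y)\cup\Lambda(Y)$ and the $U_i$ have no parents.

The labels we need may differ from those of the data-generating DAG. They come from a normal form.

**Lemma 3 (normal form).** *Every causal DAG with at most $\ell$ unobserved variables has the same separations among $\mathbf V$ as a causal DAG with at most $\ell$ unobserved variables, all without parents, that satisfies the following. Here $\Lambda(Y)$ and $\mathbf P(Y)$ denote the unobserved and observed parents of $Y\in\mathbf V$.*

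1. *If $X\in\mathbf P(Y)$, then $\Lambda(X)\cap\Lambda(Y)=\varnothing$.*
2. *If an observed ancestor $W$ of $Y$ has $\Lambda(W)\cap\Lambda(Y)\neq\varnothing$, then $\Lambda(W)\subseteq\Lambda(Y)$, and every $X\in\mathbf P(W)$ with $\Lambda(X)\cap\Lambda(Y)=\varnothing$ belongs to $\mathbf P(Y)$.*

**Theorem 3 (Optimality of labeled orders).** *Algorithm 1 is a $\binom n2$-scheme for $\mathfrak U_\ell$ with $n!\,2^{n\ell}$ candidates. Conversely, for $q\ge n$ and $\ell\le n$,*
$$\log S(\mathfrak U_\ell,q)\ge(n-\ell+1)(\ell-4-\log q).$$
*Consequently, for fixed $c$ and $\binom n2\le q\le n^c$,*
$$\log S(\mathfrak U_\ell,q)=\Theta\big(n\log n+n\min\{\ell,n\}\big).$$
*This quantity is $(1+o(1))\,n\log n$ if $\ell=o(\log n)$, and $(1+o(1))\,n\ell$ if $\ell=\omega(\log n)$ and $\ell=o(n)$.*

## 5 Sparse MAGs

The MAGs of Lemma 2 are dense, whereas ordering-based methods are mostly applied to sparse graphs. A DAG of degree $\Delta$ can be learned with $O(n^2+n\Delta^22^\Delta)$ tests and no search (Mokhtarian et al. 2021). For MAGs of degree $\Delta$, two schemes are immediate. One lists all such graphs, of which there are at most $(3n)^{\Delta n}$. The other has a single candidate and runs FCI+, which uses $O(n^{2\Delta+4})$ tests (Claassen, Mooij, and Heskes 2013). Up to constants in the exponents, there is nothing in between.

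**Theorem 4.** *Let $\Delta\ge12$ and $k=\lfloor\Delta/6\rfloor-1$. For every $q\ge1$,*
$$\log S(\mathfrak B_\Delta,q)\ \ge\ \frac n{592}\left(k\log\frac{n^{1/4}}{14\Delta}-\log (4q)\right).$$
*The bound holds even if the scheme only has to recover the skeleton.*

**Corollary 2.**

1. *For large $n$, if $12\le\Delta\le n^{1/5}$ and $q\le n^{\Delta/400}$, then $\log S(\mathfrak B_\Delta,q)=\Theta(\Delta\,n\log n)$.*
2. *For fixed $\Delta\geq 12$ and large $n$, every ordering-based scheme for $\mathfrak B_\Delta$ has $q\ge n^{\Delta/24-O(1)}$, where the $O(1)$ term is an absolute constant.*

The construction, given in Appendix A, has $\Theta(n)$ sinks, and each sink hides $\Theta(\Delta\log n)$ bits. The main difficulty is that a candidate may describe a few sinks completely, and these could then serve as probes for the others. To prevent this, every two sinks must be hard to separate. They must still be separable, since otherwise they would be adjacent and the degree would be large. We meet both requirements by giving the sinks three coordinates with a constant sum. For every ordered pair of distinct sinks, some coordinate then increases, and that coordinate supplies the connecting path.

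## 6 Second Stage: Identifying the MEC

Definition 1 only asks that a good candidate exist. A few more tests make it recognizable through the edge-count cost used by Raskutti and Uhler (2018) and Mokhtarian et al. (2023).

**Proposition 2.** *Take a $q$-scheme for $\mathfrak C$ and let $\mathcal G\in\mathfrak C$. With at most $q+\binom n2$ tests, one can assign to each candidate $s$ a supergraph $\mathcal G^s$ of the skeleton of $\mathcal G$. Every candidate in the target space minimizes the number of edges of $\mathcal G^s$, and the tests of any minimizer determine $[\mathcal G]$.*

Thus each of our upper bounds yields a consistent two-stage method.

## 7 Conclusion, Limitations, Future Work

We showed that a search space as small as the set of orders cannot be combined with cheap evaluation when arbitrarily many variables are unobserved. Posets are an optimal search space in general, and labeled orders are optimal when few variables are hidden.

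Our lower bounds are worst-case statements about methods that access the data through CI tests. They do not constrain parametric scores, and they do not contradict the good empirical performance of r-order methods. Our upper bounds control the size of the search space and the cost of evaluation, but not the difficulty of the search. A good local search over labeled orders is a natural next step. The best constants in Theorem 4, and in Theorem 3 when $\ell$ is linear in $n$, remain open.

# Appendix

## A Construction of the Sparse MAGs

Let $k\ge1$, let $N\ge k$ be a power of two with $N\geq 2$, and put $L=\lfloor N/k\rfloor\ge N/(2k)$. We use three *colors* $j\in\{1,2,3\}$, taken modulo 3.

### A.1 The Graphs

**Sinks.** Let $\mathbf T$ be the set of integer triples $T=(a_1(T),a_2(T),a_3(T))$ with $1\le a_1,a_2\le N^2$ and $a_1+a_2+a_3=0$. We reserve the word *sink* for these $N^4$ vertices. Since the coordinates have a constant sum,
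$$T'\ne T\ \Longrightarrow\ a_j(T')<a_j(T)\text{ for some }j.\tag{1}$$

**Groups.** Fix a color $j$ and a value of $a_j$. At most $N^2$ sinks have this value, so we can map them injectively into the plane $\mathbb F_N^2$. Fix $k$ slopes. Each of the $kN$ lines with these slopes defines a *group* of color $j$, consisting of the sinks on that line. Doing this for all colors and all attained values gives at most $4kN^3$ groups, each with at most $N$ members.

Each sink belongs to exactly $k$ groups of each color. The members of a group of color $j$ agree in $a_j$. Two distinct sinks share at most one group of a given color.

**Assignments.** An *assignment* $\sigma$ gives each member $T$ of each group $g$ a *position* $\sigma(T,g)\in\{1,\dots,L\}$, with no position used more than $4k$ times in one group. If positions are chosen one at a time, at most $N/(4k)\le L/2$ of them are unavailable at any step. Hence
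$$\text{there are at least }(L/2)^{3kN^4}\text{ assignments.}\tag{2}$$

The graph $\mathcal G_\sigma$ consists of the sinks, one chain per group, and three ladders.

**Chains.** A group $g$ has *chain vertices* $W_{g,i}$ and $D_{g,i}$ for $1\le i\le L$, which inherit its color. For $i<L$, add $W_{g,i}\to D_{g,i+1}$ and $D_{g,i}\to D_{g,i+1}$. For each $T\in g$, with $i=\sigma(T,g)$, add
$$D_{g,i}\to T\qquad\text{and}\qquad W_{g,i}\leftrightarrow T.$$
These are the only edges that depend on $\sigma$.

**Ladders.** Ladder $j$ is a sequence of *rungs* $(B_i,C_i)$ with edges $B_i\leftrightarrow B_{i+1}$, $B_i\to C_i$, and $C_i\to C_{i+1}$. Each rung has one further edge. The rungs are, in order:

1. One rung for each $W$-vertex of color $j$ and each $D$-vertex of color $j-1$. A bidirected edge joins $B_i$ to that vertex.
2. For each value $a$ of $a_j$, in increasing order, two rungs for each sink $T$ with $a_j(T)=a$. One has the edge $C_i\to T$, and the other has the edge $B_i\leftrightarrow T$. For a given $a$, all rungs of the first kind precede all rungs of the second kind.

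Write $B^j(T)$ for the $B$-vertex of ladder $j$ adjacent to $T$. By construction,
$$B^j(T')\in \mathit{Anc}(T)\iff a_j(T')<a_j(T),\tag{3}$$
$$W_{g,i}\in \mathit{Anc}(T)\iff T\in g\text{ and }i<\sigma(T,g).\tag{4}$$
Moreover, the vertices of the rungs in item 1 are ancestors of every sink.

There are at most $8N^4$ chain vertices and $14N^4$ rungs, so there are at most $37N^4$ vertices. We may add isolated vertices. Sinks have degree $6k+6$, and all other vertices have degree at most $4k+4$. Distinct assignments give distinct skeletons.

### A.2 Maximality

**Lemma 4.** *Every $\mathcal G_\sigma$ is a MAG.*

*Proof.* Directed edges run forward along a chain or ladder, or enter a sink, so there is no directed cycle. A $B$-vertex has no parents, and its proper descendants are $C$-vertices and sinks. Thus a bidirected edge can join a vertex to its ancestor only if one end is a sink, and (3) and (4) exclude this. Hence $\mathcal G_\sigma$ is ancestral.

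By Fact 2, it remains to exclude an inducing path between non-adjacent vertices $X,Y$. Let $X'$ and $Y'$ be the neighbors of $X$ and $Y$ on such a path. The edge from $X$ has an arrowhead at $X'$, so $X'$ is not an ancestor of $X$ and must be an ancestor of $Y$. Likewise, $Y'$ is an ancestor of $X$ and not of $Y$. If $X\to X'$, then $Y'$ would be an ancestor of $Y$. So $X\leftrightarrow X'$, and symmetrically $Y\leftrightarrow Y'$. The whole path is therefore bidirected. No inner vertex is a sink, since each has a proper descendant.

Let $\mathbf K_j$ consist of the $B$-vertices of ladder $j$, the $W$-vertices of color $j$, and the $D$-vertices of color $j-1$. No bidirected edge joins two different sets $\mathbf K_j$, so all inner vertices lie in one $\mathbf K_j$. Each endpoint has a bidirected edge and a proper ancestor, so it is a $D$-vertex or a sink.

Suppose $X$ is a $D$-vertex. Then $X'$ is a $B$-vertex of ladder $j$, and $X$ has color $j-1$. As a descendant of $X'$, the vertex $Y$ is a sink. So $Y'$ is a $B$-vertex or a $W$-vertex. Being an ancestor of $X$, it is a $W$-vertex of color $j-1$. This contradicts $Y'\in\mathbf K_j$. By symmetry, both endpoints are sinks.

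Now there are two possibilities for $X'$.

- If $X'=B^j(X)$, then $a_j(X)<a_j(Y)$ by (3).
- Otherwise $X'=W_{g,\sigma(X,g)}$ for a group $g\ni X$ of color $j$. By (4), $Y\in g$ and $\sigma(X,g)<\sigma(Y,g)$. In particular, $a_j(X)=a_j(Y)$.

The same holds for $Y'$ with $X$ and $Y$ exchanged. Hence $a_j(X)=a_j(Y)$, and the second possibility occurs at both ends. The common group $g$ of color $j$ is unique, so $\sigma(X,g)<\sigma(Y,g)<\sigma(X,g)$, a contradiction. ∎

### A.3 What a Test Reveals

For $\mathbf Z\subseteq\mathbf V$, let $z_g(\mathbf Z)$ be the least $i$ with $W_{g,i}\notin \mathit{Anc}(\mathbf Z\setminus\mathbf T)$, or $L+1$ if there is none. This number does not depend on $\sigma$.

We say that $\mathbf Z$ *unlocks* a sink $T$ under $\sigma$ if, for some color $j$, we have $z_g(\mathbf Z)=\sigma(T,g)$ for all $k$ groups $g\ni T$ of color $j$. A sink *occurs* in the test $(X,Y,\mathbf Z)$ if it belongs to $\mathbf Z\cup\{X,Y\}$.

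**Lemma 5.** *A test $(X,Y,\mathbf Z)$ has the same answer in $\mathcal G_\sigma$ and $\mathcal G_{\sigma'}$ in each of the following cases.*

1. *Every sink occurring in the test has the same positions under $\sigma$ and $\sigma'$.*
2. *Some sink $T$ occurring in the test is unlocked by $\mathbf Z$ under neither assignment.*

*Proof.* In the first case, the ancestors of $\mathbf Z\cup\{X,Y\}$ induce the same subgraph in both MAGs. This subgraph determines the answer.

For the second case, replace every bidirected edge by an unobserved common parent, and form $\mathbf A$, $F(\cdot)$, and $\mathcal H$ as in Fact 1. The sinks in $\mathbf A$ are those occurring in the test. Call the chain vertices and the unobserved variables of the edges between $W$-vertices and sinks *variable*. Call all other vertices *fixed*. Let $\mathbf J$ be the set of unobserved variables of the edges between ladders and chains. Each member of $\mathbf J$ is an ancestor of $T$ through its ladder.

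*Step 1: the subgraph of $\mathcal H$ on fixed vertices is independent of the assignment.* Directed edges between fixed vertices do not depend on the assignment. The only fixed vertices with a variable child are those in $\mathbf J$, and $\mathbf J\subseteq\mathbf A$. Hence the set of fixed vertices in $\mathbf A$ is independent of the assignment. The clique of a variable vertex contains at most one fixed vertex, so it creates no edge between fixed vertices. This proves the claim.

Let $\mathbf I$ consist of $\mathbf J$ and the fixed members of $F(T')$ for all sinks $T'$ occurring in the test. This set is also independent of the assignment. Only the cliques of chain vertices and sinks can mix fixed and variable vertices. So $\mathbf I$ contains every fixed vertex that has a variable neighbor in $\mathcal H$.

*Step 2: $\mathbf I$ and all variable vertices of $\mathcal H$ lie in one component.* We argue for $\sigma$; the same argument applies to $\sigma'$. Let $\mathbf H_j$ be the set of unobserved parents of those $B$-vertices of ladder $j$ that are ancestors of $T$. These $B$-vertices form an initial segment, and consecutive ones share an unobserved parent. Thus $\mathbf H_j$ is connected in $\mathcal H$.

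For each color $j$, there is a group $g\ni T$ of that color for which $z=z_g(\mathbf Z)$ differs from $i=\sigma(T,g)$.

- If $z>i$, then $W_{g,i}\in\mathbf A$. The clique $F(W_{g,i})$ meets both $\mathbf H_j$ and $F(T)$.
- If $z<i$, then the path $W_{g,z}\to D_{g,z+1}\to\dots\to D_{g,i}$ lies in $\mathbf A$. It avoids $\mathbf Z$ by the definition of $z$. It starts at a neighbor of $\mathbf H_j$ and ends in $F(T)$.

So $\mathbf H_1,\mathbf H_2,\mathbf H_3$, and $F(T)$ lie in one component. This component contains $\mathbf J$. It also contains the clique of every chain vertex in $\mathbf A$, because each such clique meets $\mathbf J$.

Let $T'\neq T$ be another sink occurring in the test. By (1) and (3), $B^j(T')\in \mathit{Anc}(T)$ for some $j$. The unobserved common parent of $B^j(T')$ and $T'$ then belongs to $\mathbf H_j\cap F(T')$. So the component contains $F(T')$ as well. Every variable vertex of $\mathcal H$ belongs to the clique of a chain vertex or sink in $\mathbf A$, which proves the claim.

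*Step 3: conclusion.* Identify $\mathbf I$ and all variable vertices of $\mathcal H$ into a single vertex. By Step 2, this does not change whether $X$ and $Y$ are connected. By Step 1, the resulting graph and the images of $X$ and $Y$ are the same for $\sigma$ and $\sigma'$. Fact 1 completes the proof. ∎

## B Technical Proofs

We use the following observation twice. Delete from a complete DAG some vertex-disjoint edges, each joining two consecutive vertices of the topological order. For a deleted pair, all earlier vertices are common parents and all later vertices are common children. Hence the pair has exactly one separating set, namely the set of earlier vertices. The graph has no other separations.

### Proof of Proposition 1

Every order is an r-order of a complete DAG. Suppose that on a complete DAG the procedure omits a test $(X,Y,\mathbf Z)$ in which $X$ precedes all of $\mathbf Z\cup\{Y\}$ in $\pi$. Take a complete DAG whose topological order begins with $\mathbf Z,X,Y$, and delete $X\to Y$. Its only separation is the omitted one, so the procedure gives the same output on both graphs, although their skeletons differ.

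It remains to check that $\pi$ is an r-order of the new DAG. A suffix of $\pi$ that contains $X$ induces a subgraph whose only separation is $X\perp Y\mid\mathbf Z$. Every other suffix induces a complete subgraph. So each deletion preserves the separations among the remaining variables. Hence all $(n-2)2^{n-1}+1$ tests of this form are necessary. ∎

### Proof of Lemma 1

We may assume that no test is repeated. A run is determined by the set of steps at which the answer is "separated". This is a subset of $\{1,\dots,q\}$ of size at most $t$, so there are at most $(q+1)^t$ runs. Each run is correct for at most one member of the family. ∎

### Proof of Lemma 2

Introduce unobserved variables $U'$, $U''$, and $U_M$ for $M\in\mathbf M$. These and $R$ have no parents. Set
$$\mathit{Pa}(M)=\{R,U',U_M\},\qquad \mathit{Pa}(Y_j)=\mathbf P_j\cup\{U''\}\cup\{U_M:M\in\mathbf M\setminus\mathbf P_j\}.$$
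Every observed pair other than the pairs $\{R,Y_j\}$ is adjacent or has an unobserved common parent, so it cannot be separated.

Apply Fact 1 to $(R,Y_j,\mathbf P_j)$. The observed vertices of $\mathbf A$ are $R$, $Y_j$, and $\mathbf P_j$. The clique $F(Y_j)$ is disjoint from $F(R)$ and from $F(M)$ for every $M\in\mathbf P_j$. Hence $R\perp Y_j\mid\mathbf P_j$.

Conversely, suppose $R\perp Y_j\mid\mathbf Z$. The paths $R\to M\to Y_j$ for $M\in\mathbf P_j$, and $R\to M\leftarrow U_M\to Y_j$ for $M\notin\mathbf P_j$, force $\mathbf Z\cap\mathbf M=\mathbf P_j$. Suppose also that $Y_i\in\mathbf Z$ for some $i\neq j$, and choose $M$ in exactly one of $\mathbf P_i$ and $\mathbf P_j$.

- If $M\in\mathbf P_i$, the path $R\to M\to Y_i\leftarrow U''\to Y_j$ is not blocked.
- If $M\in\mathbf P_j$, the path $R\to M\leftarrow U_M\to Y_i\leftarrow U''\to Y_j$ is not blocked.

Both are contradictions, so $\mathbf Z=\mathbf P_j$. ∎

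### Proof of Theorem 1 and Remark 1

*Lower bound.* Let $q\ge n$ and $h=\lfloor\log q\rfloor+1$, so that $q+1\le2^h$. Take $a\ge h+1$ and $t\ge1$ with $a+t=n-1$, and apply Lemma 2 with $|\mathbf M|=a$. Since $t<n\le 2^{a-1}$, there are at least $2^{(a-1)t}$ sequences of distinct sets $\mathbf P_1,\dots,\mathbf P_t$. They give pairwise non-equivalent MAGs with $t$ separations each. By Lemma 1, one candidate is correct for at most $2^{ht}$ of them. Therefore
$$\log S(\mathfrak U_{a+2},q)\ \ge\ t\,(a-1-h).\tag{5}$$

Put $u=n-h-2$. If $u\ge1$, choose $t=\lceil u/2\rceil$, so that $a-1-h=\lfloor u/2\rfloor$. Then $\log S(\mathfrak M,q)\ge\lfloor u^2/4\rfloor$, and hence $2\sqrt{\log S(\mathfrak M,q)}\ge u-1$. The last inequality is trivial if $u\le 0$. Finally, $u-1\ge n-4-\log q$.

*Remark 1.* Suppose a candidate returns the correct skeleton for one of these graphs without testing $(R,Y_j,\mathbf P_j)$. Add the edge $R\to Y_j$ to the causal DAG. This creates no separation. It preserves the other $t-1$ separations, because their ancestor sets do not contain $Y_j$. The run is therefore unchanged, but its output now misses an edge, which is not allowed. So a successful run tests all $t$ separations and determines the member of the family. The count in Lemma 1 applies as before.

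*Upper bound.* Let $k=\lceil n-\log q+\log\binom n2\rceil$, so that $1\le k\le n$. A candidate is a set $\mathbf W\subseteq\mathbf V$ of size $k$ with a strict partial order $\prec$ on it. Elements outside $\mathbf W$ are unrelated to all others. For each pair $X,Y$, test all conditioning sets
$$\mathbf Z_0\cup\{W\in\mathbf W\setminus\{X,Y\}:W\prec X\text{ or }W\prec Y\},\qquad \mathbf Z_0\subseteq\mathbf V\setminus(\mathbf W\cup\{X,Y\}).$$
This takes at most $\binom n22^{n-k}\le q$ tests. Treat the pairs that were never separated as adjacent and apply Fact 3. If no MAG fits, output an arbitrary MEC.

Let $\mathbf W$ be the last $k$ vertices in a topological order of $\mathcal G$, and let $\prec$ be proper ancestry on $\mathbf W$. No vertex outside $\mathbf W$ has an ancestor in $\mathbf W$. Hence $\mathit{Anc}(\{X,Y\})\setminus\{X,Y\}$ is tested for every pair. By Facts 2 and 3, this candidate outputs $[\mathcal G]$.

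By Fact 5, there is an absolute constant $C$ with
$$\log S(\mathfrak M,q)\le k^2/4+Ck\log n\le(k/2+C\log n)^2.$$
Since $k=n-\log q+O(\log n)$, the result follows. ∎

### Proof of Theorem 2

*Lower bound.* Let $b=\lfloor\log q\rfloor+1\geq 2$. The claim is trivial if $b>n$, so assume $b\le n$ and put $t=\lfloor n/b\rfloor$. For an order $(X_1,\dots,X_n)$, take the complete DAG with this topological order and delete $X_{ib-1}\to X_{ib}$ for $1\le i\le t$.

This DAG has exactly $t$ separations, and they determine the sets $\{X_1,\dots,X_{ib}\}$. So at most $(b!)^t(n-tb)!\le b^n$ orders give the same MEC. Choosing one DAG from each MEC and applying Lemma 1 gives
$$S(\mathfrak U_0,q)\ge\frac{n!}{b^n(q+1)^t}\ge\Big(\frac{n}{2eb}\Big)^n.$$
Since $b\le2\log q$, the lower bound follows.

*Upper bound.* Now let $b=\lfloor\log(q/\binom n2)\rfloor$, so that $\frac13\log q\le b\le n$. A candidate is an ordered partition of $\mathbf V$ into $\lceil n/b\rceil$ blocks of size at most $b$. There are at most $(2n/b)^n$ candidates.

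For a pair $X,Y$, find the last block that meets $\{X,Y\}$. Test every set formed by all earlier blocks and a subset of that block, with $X$ and $Y$ removed. This takes at most $\binom n22^b\le q$ tests. Suppose the blocks are consecutive intervals of a topological order. Then one tested set consists of all predecessors of the later variable except the earlier variable. In a DAG this set separates the pair whenever it is non-adjacent. Fact 3 gives the MEC. ∎

### Proof of Lemma 3

Give each $Y\in\mathbf V$ as parents all variables that reach it by a directed path with unobserved inner vertices, and delete all edges into unobserved variables. By Fact 4, the separations are unchanged. Fix a topological order. We use two operations on distinct observed variables $W,Y$ that share an unobserved parent $U$. The second is an analogue of the mark changes of Zhang and Spirtes (2005).

*Inheritance.* If $W$ is an ancestor of $Y$, make every parent of $W$ a parent of $Y$.

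This preserves ancestry. In Fact 1, if $Y\in\mathbf A$, then $W\in\mathbf A$, and the cliques $F(W)$ and $F(Y)$ share $U$. Adding members of $F(W)$ to $F(Y)$ therefore leaves the components of $\mathcal H$ unchanged. So inheritance preserves separations.

*Deletion.* If $W\to Y$ and every parent of $W$ is a parent of $Y$, delete $W\to Y$.

Fix a test. A directed path that enters $W$ and continues to $Y$ can skip $W$. Hence $\mathbf A$ can lose no vertex other than $W$.

- Suppose $\mathbf A$ is unchanged. The only possible change is that $W$ leaves $F(Y)$. It stays connected to that clique through $U$.
- Suppose $\mathbf A$ loses $W$. Then $W$ is not among the variables of the test, and $Y$ was its only child in $\mathbf A$. All neighbors of $W$ in $\mathcal H$ lie in the clique $F(Y)$. The new graph is $\mathcal H$ with $W$ removed, and connectivity among the other vertices is unchanged.

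So deletion preserves separations too.

Process the variables $Y$ in topological order. First apply inheritance at $Y$ until nothing changes. Then delete each edge $W\to Y$ with $\Lambda(W)\cap\Lambda(Y)\ne\varnothing$, taking the variables $W$ from last to first. Each deletion is allowed, because the parents of $W$ were inherited by $Y$ and have not yet been removed.

Property 1 now holds at $Y$. Property 2 held after the inheritance steps. It survives the deletions, which keep $\Lambda(Y)$, create no ancestors, and remove only parents whose labels meet $\Lambda(Y)$. Later steps change only the parents of later variables, so both properties persist. ∎

### Proof of Theorem 3

*Upper bound.* There are $n!\,2^{n\ell}$ labeled orders, and Algorithm 1 tests each pair at most once. Run it with the labels and a topological order of the DAG in Lemma 3. We show by induction that it finds every $\mathbf P(Y)$. Assume that the parent sets of all earlier variables are correct.

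Suppose $X$ is an observed parent of $Y$. By property 1, the pair is considered. Every observed ancestor $W$ of $X$ is an ancestor of $Y$, so by property 2 its label is disjoint from or contained in $\Lambda(Y)$. Also $X\notin\mathbf P(W)$, by acyclicity. Hence no such $W$ is bad, and $X\in\mathbf Q$. Adjacent variables cannot be separated, so $X$ is added.

Suppose $X$ is not a parent of $Y$ and the test in step 3 is performed. By property 2, no proper observed ancestor of $Y$ is bad, so all of them lie in $\mathbf Q$. The set $\mathbf Q$ is closed under taking observed ancestors. Thus, in Fact 1, the observed part of $\mathbf A$ is $\mathbf Q\cup\{Y\}$, and
$$F(Y)=\{Y\}\cup\Lambda(Y).$$
If $F(W)$ meets this set for some $W\in\mathbf Q$, then $\Lambda(W)$ meets $\Lambda(Y)$, and so $W\ne X$. Since $W$ is not bad, we have $X\notin\mathbf P(W)$ and $F(W)=\Lambda(W)\subseteq\Lambda(Y)$. Therefore $F(Y)$ is a whole component of $\mathcal H$. The test reports a separation, and $X$ is not added.

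*Lower bound.* The bound is trivial unless $\ell>4+\log q$. In that case, apply (5) with $a=\ell-2$ and $t=n-\ell+1$.

*Asymptotics.* The upper estimates follow from $n!\,2^{n\ell}$ and Corollary 1. Theorem 2 gives the lower estimate $(1-o(1))\,n\log n$ for every $\ell$. For $\ell'=\min\{\ell,\lfloor n/2\rfloor\}$, monotonicity in $\ell$ gives the lower estimate $(n-\ell'+1)(\ell'-O(\log n))$. The larger of these two yields all three claims. ∎

### Proof of Theorem 4

We may assume that the stated bound is positive, so $n^{1/4}>14\Delta$. Let $N$ be the largest power of two with $37N^4\le n$. Then $N^4>n/592$ and $N>n^{1/4}/5>k$. Pad the graphs $\mathcal G_\sigma$ to $n$ vertices. By Lemma 4 and the inequality $6k+6\le\Delta$, they belong to $\mathfrak B_\Delta$.

Fix a procedure with at most $q$ tests and run it on $\mathcal G_\sigma$. The *record* of $\sigma$ has one entry for each sink $T$. If no conditioning set in the run unlocks $T$, the entry is blank. Otherwise it lists:

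- the first step whose conditioning set unlocks $T$;
- a color in which it does so;
- the $2k$ positions of $T$ in the other two colors.

There are at most $(1+3qL^{2k})^{N^4}\le(4qL^{2k})^{N^4}$ records.

We claim that assignments $\sigma,\sigma'$ with the same record produce the same run. Suppose the first $i-1$ answers agree, so that the first $i$ tests agree. A sink whose recorded step is at most $i$ has the same positions under both assignments: $k$ of them are determined by the conditioning set at that step, and the rest are recorded. If every sink occurring in test $i$ is of this kind, case 1 of Lemma 5 applies. Otherwise, some sink occurring in test $i$ has a blank entry or a later recorded step. The conditioning set of test $i$ unlocks this sink under neither assignment, so case 2 applies. Either way the $i$-th answers agree, which proves the claim.

Distinct assignments have distinct skeletons. So the procedure is correct for at most one assignment per record. By (2), the number of candidates is at least
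$$\frac{(L/2)^{3kN^4}}{(4qL^{2k})^{N^4}}=\left(\frac{(L/8)^k}{4q}\right)^{N^4}.$$
The theorem follows from $N^4>n/592$ and $L/8\ge N/(16k)\ge n^{1/4}/(14\Delta)$. ∎

### Proof of Corollary 2

For the first part, $k\ge\Delta/17$, and $n^{1/4}/(14\Delta)\ge n^{1/21}$ for large $n$. The bracket in Theorem 4 is then at least $(\frac1{357}-\frac1{400})\Delta\log n-2$. Listing all graphs gives the matching upper bound.

For the second part, substitute $\log S\le n\log n$ and $k\ge\Delta/6-2$ into Theorem 4. ∎

### Proof of Proposition 2

Run the procedure of $s$ and choose a MAG $\widehat{\mathcal G}$ in the MEC it outputs. Test each pair $X,Y$ given $\mathit{Anc}_{\widehat{\mathcal G}}(\{X,Y\})\setminus\{X,Y\}$, and join the pair in $\mathcal G^s$ if it is not separated. Adjacent variables of $\mathcal G$ are never separated, so $\mathcal G^s$ contains the skeleton of $\mathcal G$.

If $s$ is in the target space, then $\widehat{\mathcal G}$ has the same separations as $\mathcal G$, and Fact 2 shows that $\mathcal G^s$ equals the skeleton. Since the target space is nonempty, every minimizer also yields the skeleton. Its tests supply a separating set for each non-adjacent pair, and Fact 3 gives $[\mathcal G]$. ∎
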